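# Securing Multi-Agent Systems by Sorting: A Simple Proof of the SecMAS Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

SecMAS is an aggregation rule that protects a multi-agent system by selecting the response that agrees best with its nearest neighbors. Wang, Chen, and Gong proved that the selected response is close to the ground truth with high probability, whatever the malicious agents send. In this paper, we give a simpler proof of their theorem, with the same constant and the same probability. Specifically, we sort the distances from an arbitrary response to all responses and observe that the middle entries estimate that response's own error. The score therefore bounds the error from both sides, and the theorem follows in one more line. The proof does not ask whether the selected response is malicious, does not bound the diameter of the benign responses, and does not search for a benign response near the selected one. We also show that the companion guarantee against targeted attacks needs an additional hypothesis, and we prove it under that hypothesis.

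## 1 Introduction

A multi-agent system can assign one subtask to several LLM-based agents and combine their answers using an *aggregation rule*. If some of these agents are *malicious*, the rule determines how far they can move the result. Wang, Chen, and Gong [1] proposed *SecMAS*, which applies the Krum rule [2] to embeddings of the responses. Their main theorem gives a high-probability lower bound on the cosine similarity between the selected response and the ground truth.

Existing proofs of this bound are *witness-based*: they connect the selected response to the ground truth through a benign intermediary. The shortest one we know is due to Sharma, Parewa, and Kumar [3, Section 4.1], who obtain the same constant for Krum in Euclidean space. Both proofs set aside the case in which a benign response is selected. They bound the distances between benign responses and deduce a bound on benign scores. They then count the benign neighbors of the selected response, extract one that is close to it, and pass through this witness to the ground truth.

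Our key observation is that no witness is needed. The distance from any response to a benign response is a slightly noisy measurement of its distance to the ground truth. Each response therefore comes with a list of measurements of its own error, of which only a minority are corrupted. This is a one-dimensional problem, and sorting solves it.

Our contributions are as follows:

- We prove the main theorem of [1] at full strength from a single two-sided estimate that treats benign and malicious responses alike.
- We correct the guarantee of [1] against targeted attacks.
- We derive three short refinements, including a smaller constant.

## 2 Background on SecMAS

The guarantee concerns one iteration of the system at a time, so we fix an iteration and omit its index.

**Responses:** Each of $m$ agents returns a response to the current subtask. We identify a response with its embedding, scaled to unit length. Scaling does not affect cosine similarities. Responses from different agents are counted separately even when their embeddings coincide. The unit vector $\mathbf e^*$ represents the ground-truth solution.

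**Aggregation rule:** Given an upper bound $f$ on the number of malicious agents, write
$$k=m-f-2,\qquad q=m-2f-1.$$
The *score* $S(\mathbf x)$ of a response $\mathbf x$ is the sum of its $k$ largest cosine similarities to the other responses. SecMAS outputs a response $\mathbf e$ of maximum score, with ties broken arbitrarily.

## 3 Threat Model

**Attacker's goal:** An *untargeted* attacker wants $\mathbf e$ to be far from $\mathbf e^*$. A *targeted* attacker wants $\mathbf e$ to be close to a chosen unit vector $\mathbf e^{\mathrm{tar}}$.

**Attacker's capability:** The attacker controls at most $f$ agents and chooses their responses freely. As in [1], we consider a *malicious iteration*, in which at least one agent is malicious, so $f\ge1$. We also take $m\ge 2f+2$. This condition is implicit in [1], whose constant and proof require $m-2f-1$ to be positive. Thus $k\ge q\ge1$ and $k\ge f$.

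**Attacker's background knowledge:** The attacker may know the rule, the ground truth, and all benign responses.

## 4 Security Guarantee of SecMAS

### 4.1 Quantifying the Quality of Benign Responses

We use the assumption of [1] unchanged. It requires no independence between agents.

**Assumption 1 (Quality of Benign Responses).** *There is a constant $\sigma>0$ such that every benign response $\mathbf b$ and every $0<\epsilon<1$ satisfy*
$$\Pr\big(\cos(\mathbf b,\mathbf e^*)>1-\epsilon\big)>1-\exp\Big(-\frac{\epsilon^2}{2\sigma^2}\Big).$$

### 4.2 Security against Untargeted Attacks

The following is the main theorem of Wang, Chen, and Gong [1, Theorem 1].

**Theorem 1 (Security against Untargeted Attacks).** *Let $C=1+2\sqrt{\frac{m-f-2}{m-2f-1}}$. Under Assumption 1, for every $\epsilon>0$,*
$$\Pr\big(\cos(\mathbf e,\mathbf e^*)>1-C^2\epsilon\big)>1-m\exp\Big(-\frac{\epsilon^2}{2\sigma^2}\Big).$$

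*Proof.* See Appendix A. ∎

**Intuition:** The score of a response is computed from its $k$ smallest distances to other responses. None of these can be much larger than the response's error, and the largest $q$ of them cannot be much smaller. The score thus measures the error up to a small additive term and a factor of $\sqrt{k/q}$, which is the factor appearing in $C$.

### 4.3 Security against Targeted Attacks

A response near the ground truth cannot also be near a distant target.

**Theorem 2 (Security against Targeted Attacks).** *Let $c=\cos(\mathbf e^*,\mathbf e^{\mathrm{tar}})$. Under Assumption 1, for every $\epsilon>0$ with $C^2\epsilon\le1-c$,*
$$\Pr\Big(\cos(\mathbf e,\mathbf e^{\mathrm{tar}})<c+2C\sqrt{\epsilon(1-c)}-C^2\epsilon\Big)>1-m\exp\Big(-\frac{\epsilon^2}{2\sigma^2}\Big).$$

*Proof.* See Appendix B. ∎

**Remarks:** Theorem 2 of [1] asserts this bound for every $\epsilon>0$, but some restriction on $\epsilon$ is necessary. Take $m=4$ and $f=1$, so that $C=3$. Let every response equal $\mathbf e^*$, and let $c=0$. Assumption 1 holds with $\sigma=0.1$. For $\epsilon=1/2$, the event above reads $0<3\sqrt2-9/2$, which is false. Its probability is therefore zero, whereas the claimed lower bound $1-4\exp(-12.5)$ is positive.

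## 5 Evaluation

### 5.1 Comparison with Existing Proofs

**Baseline proofs:** We compare against the two proofs we know that reach the constant $C$. Both use the same union bound as ours, so Table 1 lists only the deterministic steps.

*Table 1: Steps used by each proof.*

| Step | Wang et al. [1] | Sharma et al. [3] | This paper |
|---|---|---|---|
| Case split on the selected response | Yes | Yes | No |
| Bound on the benign diameter | Yes | Yes | No |
| Extraction of a benign witness | By averaging | Nearest benign neighbor | No |
| Counting arguments | Two | Two | One, two-sided |
| Uses of the triangle inequality | Two | Two | One, two-sided |

**Where the saving comes from:** The baseline proofs make one argument about a benign response and a different one about a selected malicious response. We make one argument about an arbitrary response and read its conclusion in both directions. Compared with [1], this reduces a long derivation to two displayed lines. The argument in [3] is already brief, so the gain over it is in the number of steps and auxiliary objects rather than in length.

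### 5.2 Refinements

Each refinement below changes one step of the proof. Each holds for $0<\epsilon<1$ with the probability stated in Theorem 1, and is proved in Appendix C. We write $D(\mathbf x)=\sqrt{1-\cos(\mathbf x,\mathbf e^*)}$ for the *error* of a response.

**Impact of the best response:** One accurate response improves the guarantee, whoever submits it:
$$D(\mathbf e)<\sqrt\epsilon+\sqrt{k/q}\,\Big(\sqrt\epsilon+\min_{\mathbf x}D(\mathbf x)\Big),$$
where the minimum is over all $m$ responses.

**Impact of the nearest neighbors:** If the score is modified to omit the $f-1$ nearest of the $k$ neighbors, then $C$ can be replaced by $3$ for all $m\ge2f+2$. This matches the constant of the median-distance rule of Hsu and Sabato [7].

**Impact of Euclidean geometry:** For the unmodified rule, the averaging idea of Allouah et al. [5] allows $C$ to be replaced by
$$C'=1+\sqrt{\frac{2(m-f-1)}{m-2f-1}}\le C.$$
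In the default setting of [1], where $m=10$ and $f=2$, the coefficient of $\epsilon$ falls from about $10.18$ to about $7.15$.

## 6 Related Work

**Analyses of Krum:** Krum was introduced for distributed learning by Blanchard et al. [2]. The deterministic analyses closest to ours fall into two categories. *(1) Witness-based analyses* [1, 3, 4]. These locate a benign vector near the output. For instance, Farhadkhani et al. [4] do so for a variant of Krum with a different number of neighbors, and bound the error in terms of the benign diameter. Sharma et al. [3] is the closest work to ours, and their proof is verified in Lean. *(2) Variance-based analyses* [5, 6]. These average scores over the benign vectors and bound the distance from the output to the benign mean. They also use a different number of neighbors, and their constants differ from $C$. In contrast to both categories, we compare every response's score directly with its own error.

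**Order statistics and robust selection:** Our ingredients are classical. The fact that discarding the $f$ smallest and $f$ largest values leaves only values in the benign range underlies approximate agreement [8]. It is also used in [3] to analyze the coordinate-wise trimmed mean. Hsu and Sabato [7, Section 3.2], following Nemirovsky and Yudin, select a point by its median distance to the others and analyze this rule with a witness-based argument. Up to normalization, the function $F$ in Appendix A is the empirical distance to a measure of Chazal et al. [9]. Our last step is the usual argument for empirical risk minimization: if a proxy tracks the loss at every candidate, its minimizer has small loss. Our contribution is to combine these ideas into a proof of Theorem 1.

## 7 Conclusion, Limitations, and Future Work

The security guarantee of SecMAS follows from one fact: the middle entries of a response's sorted distance list estimate its error. This fact holds for every response, so the proof never needs to know which agent was selected.

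Theorem 1 is not new, and its earlier proofs are also elementary. Like those proofs, ours controls distances between embeddings, which need not reflect factual correctness. Determining the optimal constant for each $m$ and $f$ is a natural next step.

## Appendix A: Proof of Theorem 1

**Notations:** We measure distances with the metric $d(\mathbf x,\mathbf y)=\sqrt{1-\cos(\mathbf x,\mathbf y)}=\|\mathbf x-\mathbf y\|/\sqrt2$, and write $D(\mathbf x)=d(\mathbf x,\mathbf e^*)$ and $\rho=\sqrt\epsilon$. For a response $\mathbf x$, let $0=a_0\le a_1\le\dots\le a_{m-1}$ be its sorted distances to all $m$ responses, and let $F(\mathbf x)=\sqrt{a_1^2+\dots+a_k^2}$. Since $S(\mathbf x)=k-F(\mathbf x)^2$, the selected response minimizes $F$.

**Proof:** We may assume $\epsilon<1$, since otherwise $1-C^2\epsilon<-1$ and the event is certain. By Assumption 1 and the union bound, with probability greater than $1-m\exp(-\epsilon^2/(2\sigma^2))$, every benign response $\mathbf b$ has $D(\mathbf b)<\rho$. Suppose this holds.

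Take any response $\mathbf x$. By the triangle inequality, its distance to each benign response lies in the interval $(D(\mathbf x)-\rho,\ D(\mathbf x)+\rho)$. At most $f$ entries of its sorted list fall outside this interval. Hence the $q$ entries $a_f,\dots,a_k$, which have at least $f$ entries on either side, lie inside it, and
$$\sqrt q\,\big(D(\mathbf x)-\rho\big)<\sqrt q\,a_f\le F(\mathbf x)\le\sqrt k\,a_k<\sqrt k\,\big(D(\mathbf x)+\rho\big).\tag{1}$$
Applying (1) to $\mathbf e$ and to any benign response $\mathbf b$ gives
$$\sqrt q\,\big(D(\mathbf e)-\rho\big)<F(\mathbf e)\le F(\mathbf b)<2\sqrt k\,\rho.\tag{2}$$
Thus $D(\mathbf e)<C\rho$, that is, $\cos(\mathbf e,\mathbf e^*)>1-C^2\epsilon$. ∎

## Appendix B: Proof of Theorem 2

On the event of Theorem 1, the triangle inequality and the hypothesis $C^2\epsilon\le1-c$ give
$$d(\mathbf e,\mathbf e^{\mathrm{tar}})\ge d(\mathbf e^*,\mathbf e^{\mathrm{tar}})-D(\mathbf e)>\sqrt{1-c}-C\sqrt\epsilon\ge0.$$
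Squaring yields $1-\cos(\mathbf e,\mathbf e^{\mathrm{tar}})>1-c-2C\sqrt{\epsilon(1-c)}+C^2\epsilon$, which rearranges to the stated bound. ∎

## Appendix C: Proofs of the Refinements

As in Appendix A, suppose that every benign response has error less than $\rho=\sqrt\epsilon<1$.

**Best response:** For every response $\mathbf x$, inequality (1) gives
$$\sqrt q\,\big(D(\mathbf e)-\rho\big)<F(\mathbf e)\le F(\mathbf x)<\sqrt k\,\big(D(\mathbf x)+\rho\big).$$
Choose $\mathbf x$ of minimum error and rearrange. ∎

**Nearest neighbors:** The modified rule selects a minimizer $\mathbf e'$ of $G(\mathbf x)=\sqrt{(a_f^2+\dots+a_k^2)/q}$. Since $a_f\le G(\mathbf x)\le a_k$, every response satisfies $|G(\mathbf x)-D(\mathbf x)|<\rho$. For any benign response $\mathbf b$, it follows that
$$D(\mathbf e')<G(\mathbf e')+\rho\le G(\mathbf b)+\rho<D(\mathbf b)+2\rho<3\rho.$$
∎

**Euclidean geometry:** Let $\boldsymbol\mu$ be the mean of the benign responses. Then $\|\boldsymbol\mu\|\ge\langle\boldsymbol\mu,\mathbf e^*\rangle>1-\epsilon>0$. The quantity $F(\mathbf x)^2/(k+1)$ is the mean of the $k+1$ smallest squared distances $a_0^2,\dots,a_k^2$. There are at least $k+1$ benign responses, so this quantity is at most the mean squared distance from $\mathbf x$ to the benign responses, which equals $1-\langle\mathbf x,\boldsymbol\mu\rangle$. Averaging over benign $\mathbf x$ and using the minimality of $F(\mathbf e)$, we obtain
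$$F(\mathbf e)^2\le(k+1)\big(1-\|\boldsymbol\mu\|^2\big)<2(k+1)\epsilon.$$
The left half of (1) now gives $D(\mathbf e)<\big(1+\sqrt{2(k+1)/q}\big)\rho=C'\rho$. Finally, $C'\le C$ because $2(k+1)\le4k$ for $k\ge1$. ∎
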